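# Global Minimax Learning of Regularized Factored Policies from Conjoint Data, with Matching Statistical-Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many respondents an efficient algorithm needs to learn a globally maximin factored policy from a conjoint experiment when the outcome function is arbitrary. We fix the accuracy, a positive lower bound on the level probabilities of the design, and the weight $\lambda$ of a KL or $\chi^2$ penalty. The number $K$ of policy parameters grows. Exhaustive search needs only order $K$ respondents. Under the standard independent design, we give a polynomial-time algorithm that uses $O(K^{k(\lambda)/2}\log^2K)$ respondents, where the integer $k(\lambda)\ge2$ is defined by a one-dimensional Gaussian extremal problem. For sufficiently small accuracy, no statistical-query algorithm with polynomially many queries improves this exponent. We prove that $k(\lambda)\sim1/\lambda$ as $\lambda\to0$. We then show that a small change of design removes the gap. If pairs of respondents see profiles that share a random half of their attributes, $O(K\log^2K)$ respondents suffice at every fixed $\lambda$, with running time polynomial in both $K$ and the inverse accuracy. Neither algorithm assumes that an equilibrium exists.

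## 1 Introduction

Conjoint experiments randomize many attributes of a candidate or product and record respondents' choices. Jerzak, Chandra and Hazra (2026) proposed using such data to learn a *factored stochastic policy*, which draws each attribute independently and is penalized for departing from the experimental design. When two parties compete, the target is a maximin policy.

Their method fits an outcome model and then runs gradient ascent–descent. They note a difficulty with each step: the model may be misspecified, and the solver targets only stationary points of a nonconvex–nonconcave objective. This leaves a basic question. Can the global target be learned efficiently without trusting an outcome model, and from how many respondents?

The answer depends on the penalty weight $\lambda$. The penalty was introduced to control variance, but it also sets the *exponent* of the sample size that efficient learning requires. A KL penalty lets an optimal policy move up to $1/\lambda$ nats from the design. For small $\lambda$, each nat of this allowance costs a factor of roughly $\sqrt K$ in respondents. The experimenter can avoid this cost by correlating profiles across respondents.

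**We prove four results**, with $\lambda$ fixed and level probabilities bounded below:

1. Under the standard design, a polynomial-time algorithm finds a globally maximin factored policy, to any fixed accuracy, from $O(K^{k(\lambda)/2}\log^2K)$ respondents.
2. This exponent is matched by statistical-query and low-degree lower bounds when $k(\lambda)\ge3$, and by an unconditional lower bound when $k(\lambda)=2$.
3. The exponent is a step function of $\lambda$ that does not depend on the design, and $\lambda k(\lambda)\to1$ as $\lambda\to0$.
4. A non-adaptive *twin design* allows polynomial-time learning from nearly linearly many respondents at every $\lambda$.

## 2 Background: Policy Learning as a Search for Directions

**Standard Estimands.** The Average Marginal Component Effect (Hainmueller et al., 2014) and its two-way analogue (Egami and Imai, 2019) correspond to first and second derivatives of the win probability, taken at the design. A profitable policy can be invisible to both.

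> **Example 1.** Code $D$ binary attributes as $\pm1$. Let $Z$ be an unknown signed sum of them, divided by $\sqrt D$, and treat $Z$ as standard normal. Suppose a profile wins exactly when $Z\in[-c,0]\cup[c,\infty)$, where $c=\sqrt{2\log2}$.
>
> The outcome is uncorrelated with both $Z$ and $Z^2$. Yet a factored policy that shifts $Z$ by $1.5$ costs $1.125$ nats and raises the win probability from $0.5$ to more than $0.689$. At $\lambda=1/6$, it beats the design.

**Connection to Hidden-Direction Problems.** In Gaussian index models, a direction that first appears at order $k$ takes about $K^{k/2}$ samples to find efficiently (Damian et al., 2024; 2025). An arbitrary outcome function can hide directions at every order, and it need not depend on few directions. We show that the penalty determines exactly which orders matter. Once the low-order directions have been found, moving along any remaining dense direction gains no more than it costs. §B discusses related work further.

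## 3 Methods: Learning Maximin Policies without an Outcome Model

**Setup & Identification.** There are $D$ factors. Factor $d$ has $L_d\ge2$ levels and belongs to player $A$ or player $B$. Put $K=\sum_d(L_d-1)$, and assume $K\ge2$. The design is a known product distribution $p=\bigotimes_dp_d$ with all level probabilities at least $p_0>0$.

A *record* is a pair $(T,Y)$. Here $T\sim p$ lists both players' profiles, and $Y\in\{0,1\}$ indicates that $A$ wins. The function
$$f(t)=\Pr(Y=1\mid T=t)$$
is arbitrary. In the *standard design*, records are independent, one per respondent.

The average-case problem is the case in which $B$ owns no factors. Pairwise primaries against fixed fields are also covered, with a record being one run of the two primaries and the general election.

**Factored Policies.** Let $\phi_d$ be a vector of $L_d-1$ orthonormal, mean-zero functions in $L^2(p_d)$. Each distribution on factor $d$ can be written as $\pi_d=p_d(1+z_d\cdot\phi_d)$. We identify a pair of factored policies with $z=(x,y)\in\mathbb R^K$, where $x$ belongs to $A$ and $y$ to $B$. The win probability is the polynomial
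$$Q(z)=Q_f(z)=\mathbb E[f(T)w_z(T)],\qquad w_z(t)=\prod_d\{1+z_d\cdot\phi_d(t_d)\}.$$

**Adversarial Objective.** The penalty $R$ is either $\sum_d\mathrm{KL}(\pi_d\|p_d)$ or $\frac12\sum_d\chi^2(\pi_d\|p_d)=\frac12|z|^2$. Under a uniform design with $L$ levels per factor, the latter is $L/2$ times the $L_2$ penalty of Jerzak et al. Define
$$\Phi(x,y)=Q(x,y)-\lambda R(x)+\lambda R(y),$$
$$\operatorname{val}(x)=\min_y\Phi(x,y),\qquad V=\max_x\operatorname{val}(x),$$
where both optimizations are over factored policies. A policy is *$\varepsilon$-optimal* if $\operatorname{val}(x)\ge V-\varepsilon$.

Running times count real arithmetic operations. As usual, we treat projection onto the intersection of a ball and an explicit polytope as a polynomial-time step.

### 3.1 Regularization Thresholds

Let $Z$ be standard normal and let $\mathrm{He}_j$ be the Hermite polynomials. Let $\mathcal G_k$ be the set of measurable $g:\mathbb R\to[0,1]$ with $\mathbb E[g(Z)\mathrm{He}_j(Z)]=0$ for $1\le j<k$. Define
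$$\lambda_k=\sup_{g\in\mathcal G_k,\ \theta\ne0}\frac{\mathbb Eg(Z+\theta)-\mathbb Eg(Z)}{\theta^2/2},\qquad k(\lambda)=\min\{k\ge2:\lambda_{k+1}\le\lambda\}.$$
Thus $\lambda_k$ is the largest gain per nat from a direction that is invisible below order $k$. The sequence is nonincreasing and $\lambda_1=\infty$. Example 1 shows that $\lambda_3>1/6$.

**Proposition 3.1.** *As $k\to\infty$, $k\lambda_k\to1$. Hence $k(\lambda)$ is finite for every $\lambda>0$, and $\lambda k(\lambda)\to1$ as $\lambda\to0$.*

The proof is in §A.7.

### 3.2 Learning under the Standard Design

**Theorem 3.2.** *Fix $\lambda,p_0,\varepsilon>0$. There are a constant $C$ and an algorithm with the following property for every $K$, every design and every $f$. From $CK^{k(\lambda)/2}\log^2K$ independent records, in time $CK^C$, it returns an $\varepsilon$-optimal policy and an estimate of $V$ with error at most $\varepsilon$, with probability at least $1-1/K$.*

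The proof is in §A.4. The algorithm maintains a subspace $\mathcal E$ of policy directions, initially zero.

1. At points that are sums of a vector in $\mathcal E$ and a sparse vector, test whether the first $k(\lambda)$ derivatives of $Q$ involve a direction outside $\mathcal E$.
2. If so, add that direction and repeat with fresh records.
3. Otherwise, solve the game on a grid of such points.

Exchanging the players gives a policy for $B$ and an estimate of $\min_y\max_x\Phi$. We therefore also estimate the duality gap of the factored game. If a restricted equilibrium exists, neither player can gain more than $2\varepsilon$ by a factored deviation from the returned pair.

Without a limit on running time, $O(K)$ records suffice (§A.1).

### 3.3 Matching Lower Bounds

A *statistical-query algorithm* submits functions $q(T,Y)\in[0,1]$. If $q$ has mean $\bar q$, the oracle $\mathrm{VSTAT}(n)$ may answer with any number within
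$$\max\Big\{1/n,\ \sqrt{\bar q(1-\bar q)/n}\Big\}$$
of $\bar q$ (Feldman et al., 2017). This models methods that use $n$ records through sample averages, such as likelihood gradients, and tolerate errors of the size of sampling error.

**Theorem 3.3.** *Let $k\ge1$ and $0<\lambda<\lambda_k$. There are $\varepsilon,c,C>0$ and $\mu\in(0,1)$, depending only on $k,\lambda,p_0$, such that the following holds. For all large $K$ and every design in which $A$ owns at least half of the $K$ coordinates, there is a random outcome function $f_v$ with these properties.*

*(a) Against some valid $\mathrm{VSTAT}(n)$ oracle, every algorithm making $N$ queries returns an $\varepsilon$-optimal policy with probability at most $C(N+1)\exp(-cK/n^{2/k})$.*

*(b) Every $f_v$ has $V\ge\mu+3\varepsilon$, while $f\equiv\mu$ has $V=\mu$. Let $F$ be a statistic of $n$ independent records that is a sum of terms, each involving at most $\ell$ records. If $\Gamma:=Cn(\ell/K)^{k/2}\le1/2$, then*
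$$|\mathbb E_v\mathbb E_{f_v}F-\mathbb E_\mu F|^2\le2\Gamma\operatorname{Var}_\mu F.$$

*(c) Every procedure that observes $n$ outcomes, with profiles chosen in any way, returns an $\varepsilon$-optimal policy with probability at most $C2^ne^{-cK}$.*

The proof is in §A.6. If $k(\lambda)\ge3$, then $\lambda<\lambda_{k(\lambda)}$. For any $a>0$ and $n\le K^{k(\lambda)/2-a}$, part (a) then requires $\exp(K^{\Omega(1)})$ queries. Part (b) is the corresponding low-degree bound for detecting the value. If $k(\lambda)=2$, part (c) with $k=1$ shows that $\Omega(K)$ records are necessary. The exponent in Theorem 3.2 is thus matched at every $\lambda>0$, including the thresholds.

### 3.4 The Twin Design

In the *twin design*, records come in independent pairs. Draw $T\sim p$ and a fair coin $I_d$ for each factor. Set $T'_d=T_d$ if $I_d=0$, and draw $T'_d$ afresh from $p_d$ if $I_d=1$. Show $T$ and $T'$ to two independent respondents, and store the coins.

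Each record has the same distribution as before, so the usual estimands are unchanged. All profiles can be generated before the survey begins.

**Theorem 3.4.** *Fix $\lambda,p_0>0$. There are a constant $C$ and an algorithm with the following property for every $K$, every design, every $f$ and every $\varepsilon\in(0,1/2)$. From $CK\varepsilon^{-10}\log^2(K/\varepsilon)$ twin records, it returns an $\varepsilon$-optimal policy and an estimate of $V$ with error at most $\varepsilon$, with probability at least $1-1/K$. Its running time is $CK^{O(1)}\varepsilon^{-C}$, where the exponent of $K$ is absolute.*

The proof is in §A.5. By Theorem 3.3(c), the dependence of the sample size on $K$ is optimal up to logarithms.

Twin records can also be simulated from any fitted outcome model, including a neural one. For fixed $\lambda$ and $p_0$, the maximin problem in the second step of Jerzak et al. can therefore be solved globally with polynomially many model evaluations and operations in $K$ and $1/\varepsilon$.

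**Limitations.** The superlinear lower bounds concern statistical queries and low-degree statistics. They are not lower bounds for all polynomial-time algorithms, and we do not claim that the algorithm of Theorem 3.2 is a statistical-query algorithm. They are worst-case over $f$, so restrictions such as antisymmetry in the two profiles may lower the exponent. Our constants grow quickly as $\lambda\to0$, and those in Theorem 3.2 come from a compactness argument. We have not optimized the power of $\varepsilon$ or run experiments.

## Impact Statement

This work is theoretical. It identifies a limit of standard survey designs and a simple remedy. Better learning of winning profiles could also assist manipulative positioning by campaigns or firms.

## References

- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.
- Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
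- Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A. and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.
- Damian, A., Pillaud-Vivien, L., Lee, J. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Damian, A., Lee, J. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.
- Daskalakis, C., Skoulakis, S. and Zampetakis, M. (2021). The complexity of constrained min-max optimization. *STOC*.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
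- Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C. and Zarifis, N. (2024). Agnostically learning multi-index models with queries. *FOCS*.
- Diakonikolas, I., Iakovidis, G., Kane, D. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. Preprint.
- Egami, N. and Imai, K. (2019). Causal interaction in factorial experiments. *JASA*.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
- Hainmueller, J., Hopkins, D. and Yamamoto, T. (2014). Causal inference in conjoint analysis. *Political Analysis*.
- Hardt, M. and Price, E. (2014). The noisy power method. *NeurIPS*.
- Jerzak, C., Chandra, P. and Hazra, R. (2026). MiniMax learning of interpretable factored stochastic policies from conjoint data, with uncertainty quantification. *ICML*; arXiv:2504.19043.
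- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? *Econometrica*.
- Kramer, P., Kennedy, E. and Opper, I. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.
- Mhaskar, H. and Saff, E. (1985). Where does the sup norm of a weighted polynomial live? *Constructive Approximation*.
- Sobol', I. (1993). Sensitivity estimates for nonlinear mathematical models. *Mathematical Modelling and Computational Experiments*.
- Wen, X., Chen, X., Sun, W. W. and Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.

## A Theoretical Analysis

### A.1 Reduction to a Shortlist

**Setup.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. For a set $S$ of factors, $\mathbb R^S$ is the span of their coordinates and $\Pi_S$ is the projection onto it.

We have $|\phi_d(l)|^2=1/p_d(l)-1$, so every real $z$ with $\max_d|z_d|\le\sqrt{p_0}$ is a policy. For complex $z$,
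$$\mathbb E|w_z|^2=\prod_d(1+|z_d|^2)\le e^{|z|^2}.\tag{1}$$
The Hessian of $R$ has blocks $\mathbb E[\phi_d\phi_d^\top/(1+z_d\cdot\phi_d)]$ for KL, and is the identity for $\chi^2$. In both cases $\nabla^2R\succeq p_0I$, and
$$\big|R(z)-\tfrac12|z|^2\big|\le C(p_0)\,|z|^2\max_d|z_d|\qquad\text{if }\max_d|z_d|\le\sqrt{p_0}/2.\tag{2}$$

Call a player's policy *admissible* if its penalty $\lambda R$ is at most $1$. Since $Q\in[0,1]$ on policies, comparison with the design shows that all best responses and maximin policies are admissible. Put
$$r=1+\sqrt{2/(\lambda p_0)}.$$
Admissible policies have norm at most $r-1$.

**Lemma 1 (Rounding).** *Let $0<\delta<1/2$. Let $\mathcal K_\delta$ be the set of a player's policies with norm at most $r$ and $\pi_d\ge\delta p_d/2$ for all $d$. On this set, $|\nabla R|\le2r/\delta$. If $x$ is a policy with $|x|\le r-1$, and $|e|\le\delta^2\sqrt{p_0}/2$, then $\tilde x=(1-\delta)x+e$ satisfies*
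$$\tilde x\in\mathcal K_\delta,\qquad|\tilde x-x|\le r\delta,\qquad R(\tilde x)\le R(x)+r\delta.$$

*Proof.* The set $\mathcal K_\delta$ is convex and contains $0$, where $\nabla R$ vanishes. On it, $\nabla^2R\preceq(2/\delta)I$. This gives the gradient bound. The ratios $\pi_d/p_d$ of $(1-\delta)x$ are at least $\delta$, and adding $e$ changes them by at most $\delta/2$. The norm bounds are immediate. Finally, $R((1-\delta)x)\le R(x)$ by convexity, and adding $e$ costs at most $r\delta$. ∎

Finite sets $\mathcal X,\mathcal Y$ of policies of norm at most $r$ form a *$\delta$-shortlist* if every admissible $x$ has some $x'\in\mathcal X$ with
$$\lambda R(x')+|Q(x',y)-Q(x,y)|\le\lambda R(x)+\delta\qquad\text{for all }y\in\mathcal Y,\tag{3}$$
and the same holds with the players exchanged.

**Lemma 2 (Shortlists suffice).** *Given a $\delta$-shortlist, $C(r)\delta^{-2}\log(K|\mathcal X||\mathcal Y|)$ fresh records yield a $4\delta$-optimal policy and an estimate of $V$ within $2\delta$, with probability at least $1-1/(2K)$.*

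*Proof.* Put $\operatorname{val}_{\mathcal Y}(x)=\min_{y\in\mathcal Y}\Phi(x,y)$. For $x\in\mathcal X$, applying the shortlist property to a best response gives
$$\operatorname{val}(x)\le\operatorname{val}_{\mathcal Y}(x)\le\operatorname{val}(x)+\delta.$$
Applying it to a maximin policy gives $\max_{\mathcal X}\operatorname{val}_{\mathcal Y}\ge V-\delta$.

By (1), the median-of-means estimator applied to $Yw_z(T)$ estimates $Q$ within $\delta$ on all of $\mathcal X\times\mathcal Y$, with the stated probability. Return the row of the estimated table of $\Phi$ with the largest minimum, together with that minimum. ∎

For the exhaustive method, partition each player's admissible policies into $C^K$ cells of small diameter. Choose a policy of nearly minimal penalty from each cell. Since $Q$ is Lipschitz (Lemma 4 below), this is a shortlist, and Lemma 2 uses $O(K)$ records.

### A.2 Finding the Relevant Directions

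**Lemma 3 (Derivatives of product weights).** *Let $\xi_d$ be independent, mean-zero vectors with covariance at most $2I$, and let $U_z=\prod_d(1+z_d\cdot\xi_d)$. For every tensor $\Theta$ of order $j\ge0$,*
$$\mathbb E\langle\Theta,\nabla^jU_z\rangle^2\le j!\,4^je^{4|z|^2}|\Theta|^2.$$

*Proof.* We may assume that $\Theta$ is symmetric. For a set $J$ of $j$ factors, let $\Theta_J$ be the corresponding block, with factors in increasing order. Then
$$\langle\Theta,\nabla^jU_z\rangle=j!\sum_S\ \sum_{J\subseteq S,\,|J|=j}\Big\langle\Theta_J,\bigotimes_{d\in J}\xi_d\Big\rangle\prod_{d\in S\setminus J}z_d\cdot\xi_d.$$
Terms with different $S$ are orthogonal, and each inner sum has at most $2^{|S|}$ terms. By Cauchy–Schwarz, the second moment is at most
$$j!^2\sum_J|\Theta_J|^2\sum_{S\supseteq J}4^{|S|}\prod_{d\in S\setminus J}|z_d|^2\le j!^2\,4^je^{4|z|^2}\sum_J|\Theta_J|^2.$$
Finally, $j!\sum_J|\Theta_J|^2\le|\Theta|^2$. ∎

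**Conditional Effects.** Take fair coins $I_d$ independent of $T$. Under the standard design they serve only in the analysis. Let $\mathcal F$ be generated by the coins and the levels $T_d$ with $I_d=0$. Define
$$X=(I_d\phi_d(T_d))_d,\qquad m=\mathbb E[f(T)X\mid\mathcal F],\qquad M=\mathbb E[mm^\top].$$
The vector $m$ lists the main effects after a random half of the profile has been frozen. Let $G_j(z)$ be the tensor $\nabla^jQ(z)$, written as a $K\times K^{j-1}$ matrix.

**Lemma 4 (One matrix controls all derivatives).** *We have $\operatorname{tr}M\le1$. There is $C_0\ge1$, depending only on $\lambda$ and $p_0$, such that*
$$G_j(z)G_j(z)^\top\preceq C_0^2M\qquad\text{for }|z|\le2r,\quad1\le j\le k(\lambda)+1.$$
*In particular, $|G_j(z)|\le C_0$, and $Q,G_1,\dots,G_{k(\lambda)}$ are $C_0$-Lipschitz on this ball.*

*Proof.* Given $\mathcal F$, the coordinates of $X$ with $I_d=1$ are orthonormal and the others vanish. Bessel's inequality gives $|m|\le1$.

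Take $\xi_d=2(1-I_d)\phi_d(T_d)$ in Lemma 3. The weight $U_z$ is $\mathcal F$-measurable. Averaging over the coins shows that
$$\mathbb E[mU_z]=\mathbb E[f(T)XU_z]=\tfrac12\nabla Q(z).$$
Hence, for every vector $u$ and tensor $\Theta$ of order $j-1$,
$$\langle u\otimes\Theta,\nabla^jQ(z)\rangle=2\,\mathbb E\big[(u\cdot m)\langle\Theta,\nabla^{j-1}U_z\rangle\big].$$
Apply Cauchy–Schwarz and Lemma 3. ∎

We use subspaces $\mathcal E=\mathcal E^A\oplus\mathcal E^B$ that split between the players. Let $P$ be the projection onto $\mathcal E$, and put $P^\perp=I-P$.

**Lemma 5 (Subspace search).** *For $\kappa\in(0,1)$ and $\Lambda\ge1$, there are $\gamma>0$ and $m_0$, depending only on $\kappa$ and $\Lambda$, with the following property.*

*Suppose each $\mathcal E$ of dimension at most $m_0$ has a list of at most $N$ matrices $0\preceq H\preceq\Lambda M$. Suppose a batch of records gives, for each listed $H$, an unbiased estimate $\widehat H$ with*
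$$\operatorname{Var}(u^\top\widehat Hv)\le\gamma/K\qquad\text{for all unit }u,v.\tag{4}$$
*Then $C(\kappa,\Lambda)\log K\log(NK)$ independent batches suffice to find, with probability at least $1-1/(2K)$, a subspace of dimension at most $m_0$ such that $\|P^\perp HP^\perp\|\le\kappa^2$ for every $H$ on its list. Given the estimates, the time is $C(\kappa,\Lambda)(NK)^{O(1)}$.*

*Proof. Step 1 (power iteration).* Fix $\mathcal E$ and $H$. Replace $H$ and $\widehat H$ by their compressions to $\mathcal E^\perp$, which preserves (4) and $\operatorname{tr}H\le\Lambda$. Draw $v_0\sim\mathcal N(0,I)$. Using fresh batches, set $v_i=\widehat H_iv_{i-1}$ for $i\le\ell=\lceil\log_2K\rceil$.

Suppose $\|H\|>\kappa^2$. The direction of $v_\ell$ is unaffected by rescaling, so for the analysis take $\|H\|=1$. The trace is then at most $\Lambda'=\Lambda/\kappa^2$, and (4) holds with $\gamma'=\gamma/\kappa^4$. Require $\gamma'(2+4\Lambda')\le1/200$.

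Write $v_i=Hv_{i-1}+e_i$ and $b_i=\mathbb E|v_i|^2$. The $e_i$ are martingale differences with $\mathbb E[e_ie_i^\top]\preceq(\gamma'b_{i-1}/K)I$. Expand $v_i=H^iv_0+\sum_{j\le i}H^{i-j}e_j$, and use $\operatorname{tr}H^{2j}\le\Lambda'$ for $j\ge1$. This gives
$$b_i\le\Lambda'+\gamma'b_{i-1}+\frac{\gamma'\Lambda'}K\sum_{j\le i-2}b_j,\qquad b_0=K.$$
Since $\ell\le K$, induction gives, for all $i\le\ell$,
$$b_i\le2^{-i}K+4\Lambda',\qquad\sum_{j<i}b_j\le(2+4\Lambda')K.$$

Let $a$ be a unit top eigenvector. Then $a\cdot v_\ell$ is the standard normal variable $a\cdot v_0$ plus a mean-zero term of variance at most $1/200$. By the Chebyshev and Markov inequalities, with probability at least $0.61-0.08-0.01>1/2$,
$$|a\cdot v_\ell|\ge\tfrac14\qquad\text{and}\qquad|v_\ell|^2\le100(1+4\Lambda').$$
On the original scale, $u=v_\ell/|v_\ell|\in\mathcal E^\perp$ then satisfies
$$u^\top Hu\ge3c_1,\qquad c_1:=\frac{\kappa^2}{4800(1+4\Lambda')}.$$

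*Step 2 (verification).* Also require $\gamma\le c_1^2/4$. Run Step 1 independently $O(\log(1/\zeta))$ times. Estimate each resulting $u^\top Hu$ within $c_1$ by the median over $O(\log(1/\zeta))$ further batches. Accept $u$ if its estimate is at least $2c_1$. With probability at least $1-\zeta$, every accepted vector has $u^\top Hu\ge c_1$, and some vector is accepted if $\|H\|>\kappa^2$.

*Step 3 (termination).* Start with $\mathcal E=0$. In each round, test all listed matrices on the same fresh batches. Stop if no vector is accepted. Otherwise add the $A$-part and the $B$-part of one accepted vector $u$ to $\mathcal E$.

This raises $\operatorname{tr}(PM)$ by at least $u^\top Mu\ge c_1/\Lambda$. Since $\operatorname{tr}M\le1$, there are at most $\Lambda/c_1$ enlargements. Take $m_0=2\lceil\Lambda/c_1\rceil$, and abort if this dimension is exceeded. A union bound with $\zeta=1/\{2KN(m_0+1)\}$ completes the proof. ∎

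### A.3 The Gain from an Undetected Direction

**Lemma 6 (Extrapolation).** *For $k\ge2$ and $r,\delta,p_0>0$, there is $\eta\in(0,1)$ such that the following holds for every design and every function $h$ from profiles to $[0,1]$. Let $u,v$ be orthogonal real vectors of norm at most $r$, with $|u_d|,|v_d|\le\eta$ for all $d$. Suppose that*
$$|\partial_v^jQ_h(\alpha u)|\le\eta\qquad\text{for }0\le\alpha\le1,\quad1\le j\le k.$$
*Then*
$$|Q_h(u+v)-Q_h(u)|\le\lambda_{k+1}|v|^2/2+\delta.$$

*Proof.* Otherwise, take counterexamples with $\eta\to0$. Along a subsequence, $|u|\to a$ and $|v|\to b$. By the Lindeberg theorem and tightness, along a further subsequence,
$$\big(u\cdot\phi(T),\ v\cdot\phi(T),\ h(T)\big)\Rightarrow(Z_1,Z_2,W).$$
Here $W\in[0,1]$, and $Z_1,Z_2$ are independent centered normals with variances $a^2,b^2$.

Fix real $\alpha,t$. The sum $\sum_d\{(\alpha u_d+tv_d)\cdot\phi_d(T_d)\}^2$ has variance tending to zero, so it tends to $\alpha^2a^2+t^2b^2$ in probability. Expand $\log w_{\alpha u+tv}$ to second order. The weights are uniformly integrable by (1), so
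$$Q_h(\alpha u+tv)\to q(\alpha,t):=\mathbb E\Big[We^{\alpha Z_1+tZ_2-(\alpha^2a^2+t^2b^2)/2}\Big].$$
By (1), the left side is uniformly bounded for $t$ in compact subsets of $\mathbb C$. Vitali's theorem gives convergence of its derivatives in $t$. Hence $\partial_t^jq(\alpha,0)=0$ for $1\le j\le k$ and $\alpha\in[0,1]$. Since $q$ is entire, this holds for all $\alpha$.

If $b=0$, then $q(1,1)=q(1,0)$, a contradiction. Otherwise write $Z_2=bZ$ and $g(Z_1,Z)=\mathbb E[W\mid Z_1,Z]$. The vanishing derivatives say that
$$\mathbb E\big[g(Z_1,Z)\mathrm{He}_j(Z)e^{\alpha Z_1}\big]=0\qquad\text{for all }\alpha\text{ and }1\le j\le k.$$
By uniqueness of Laplace transforms, both $g(Z_1,\cdot)$ and $1-g(Z_1,\cdot)$ belong to $\mathcal G_{k+1}$ almost surely. Therefore
$$|q(1,1)-q(1,0)|=\Big|\mathbb E\Big[e^{Z_1-a^2/2}\{g(Z_1,Z+b)-g(Z_1,Z)\}\Big]\Big|\le\lambda_{k+1}b^2/2.$$
This is again a contradiction. ∎

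### A.4 Proof of Theorem 3.2

Let $k=k(\lambda)$. Choose parameters in the following order.

1. Take $\delta$ small in terms of $\varepsilon,\lambda,p_0$.
2. Take $\eta$ from Lemma 6, and put $\kappa=\eta/\{(1+2C_0)r^k\}$.
3. Take $\gamma,m_0$ from Lemma 5 with $\Lambda=C_0^2$.
4. Take $\tau>0$ so small that $\tau'=\tau(1+r/\kappa)$ is at most $\min(\eta,\sqrt{p_0}/2)$ and $2\lambda C(p_0)r^2\tau'\le\delta$.
5. Put $s=\lceil(r^2+m_0)/\tau^2\rceil$.

The order is not circular, because $m_0$ does not depend on the length of the lists in Lemma 5. None of the parameters depends on $K$.

*Step 1 (search).* For each set $S$ of at most $2s$ factors, take a $\kappa$-net of the ball of radius $2r$ in $\mathcal E+\mathbb R^S$. The list for $\mathcal E$ consists of the matrices $G_j(z)G_j(z)^\top$, for $j\le k$ and $z$ in these nets. The spaces have bounded dimension, so the list has length at most $CK^{2s}$.

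Let $\widehat G$ and $\widehat G'$ be averages of $Y\nabla^jw_z(T)$ over two independent sets of $b$ records. Both have mean $G=G_j(z)$. By Lemma 3, each has covariance at most $(C/b)I$ as a vector in $\mathbb R^{K^j}$.

Set $\widehat H=\widehat G\widehat G'^\top$, which is unbiased for $GG^\top$. For unit $v$, we have $\mathbb E|\widehat G'^\top v|^2\le C_0^2+CK^{j-1}/b$. Conditioning on $\widehat G'$ gives, for unit $u$,
$$\operatorname{Var}(u^\top\widehat Hv)\le\frac Cb\,\mathbb E|\widehat G'^\top v|^2+\frac Cb|G^\top u|^2\le C'\Big(\frac1b+\frac{K^{k-1}}{b^2}\Big).$$
Since $k\ge2$, condition (4) holds when $b$ is a large constant times $K^{k/2}$. Lemma 5 therefore uses $O(K^{k/2}\log^2K)$ records. By Lipschitz continuity, its output satisfies
$$\|P^\perp G_j(z)\|\le(1+C_0)\kappa\tag{5}$$
whenever $j\le k$, $|z|\le2r$ and $z\in\mathcal E+\mathbb R^S$ with $|S|\le2s$.

*Step 2 (the shortlist).* For each set $S$ of at most $s$ of $A$'s factors, take a cubic grid in $\mathcal E^A+\mathbb R^S$ with covering radius $\delta^2\sqrt{p_0}/2$. Let $\mathcal X$ contain the grid points that are policies of norm at most $r$. Define $\mathcal Y$ in the same way. Both sets have size $O(K^s)$.

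Fix an admissible $x$, and let $P^A$ project onto $\mathcal E^A$. Let $S$ contain those factors of $A$ for which $|x_d|>\tau$ or $|\Pi_{\{d\}}P^A|>\tau$. Then $|S|\le s$.

Put $J=(I-\Pi_S)P^A$ and $x^\circ=(I-\Pi_S)x$. Let $u$ be the projection of $x^\circ$ onto the span of the left singular vectors of $J$ with singular value at least $\kappa$. Put $v=x^\circ-u$. The vectors $u,v$ are orthogonal and vanish on $S$. Moreover, $u=Je$ for some $e$ with $|e|\le r/\kappa$. Consequently,
$$u\in\mathcal E^A+\mathbb R^S,\qquad|u_d|,|v_d|\le\tau',\qquad|Pv|=|J^\top v|\le\kappa r.$$
Thus $x'=\Pi_Sx+u$ is a policy in $\mathcal E^A+\mathbb R^S$ with $|x'|\le|x|$. By (2),
$$\lambda R(x')\le\lambda R(x)-\lambda|v|^2/2+\delta.\tag{6}$$

*Step 3 (the saved penalty covers the loss).* Fix $y\in\mathcal Y$. Average $f$ over the factors in $S$ using $x$, and over $B$'s factors using $y$. This gives a $[0,1]$-valued function $h$ of the remaining factors, with $Q_h(\cdot)=Q(\Pi_Sx+\cdot\,,y)$.

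For $\alpha\in[0,1]$, the point $z=(\Pi_Sx+\alpha u,y)$ is covered by (5). Splitting $v=P^\perp v+Pv$ gives, for $j\le k$,
$$|\partial_v^jQ(z)|\le|G_j(z)^\top v|\,|v|^{j-1}\le(1+2C_0)\kappa r^k=\eta.$$
Lemma 6 now yields
$$|Q(x,y)-Q(x',y)|\le\lambda_{k+1}|v|^2/2+\delta.$$
Add (6) and use $\lambda_{k+1}\le\lambda$. This proves (3) for $x'$ with error $2\delta$. By Lemma 1, we can round $x'$ to a point of $\mathcal X$ at a further cost of at most $(\lambda+C_0)r\delta$.

The same argument applies to $B$. We therefore have a shortlist with error $\{2+(\lambda+C_0)r\}\delta$, which is at most $\varepsilon/4$ for small $\delta$. Lemma 2 completes the proof. All lists and tensors have polynomial size, so the running time is polynomial. ∎

### A.5 Proof of Theorem 3.4

In this section, constants depend only on $\lambda$ and $p_0$.

*Step 1 (estimating $M$).* For a twin pair, put $X'=(I_d\phi_d(T'_d))_d$. Given $\mathcal F$, the two records are independent and identically distributed. Hence, for unit $u,v$,
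$$\mathbb E[YY'XX'^\top]=M,\qquad\mathbb E[(u\cdot X)^2(v\cdot X')^2]\le1.$$
An average over $\lceil K/\gamma\rceil$ pairs therefore satisfies (4). Apply Lemma 5 to the list $\{M\}$ with $\kappa=\min(1/2,\lambda p_0/C_0)$. From $O(K\log^2K)$ records, we obtain $\mathcal E$ of bounded dimension with $\|P^\perp MP^\perp\|\le\kappa^2$.

By Lemma 4, $|u^\top\nabla^2Q(z)u|\le\lambda p_0$ for unit $u\perp\mathcal E$ and $|z|\le2r$. Since $\nabla^2R\succeq p_0I$, the payoff is concave in $x$ and convex in $y$ along directions orthogonal to $\mathcal E$.

*Step 2 (slices).* Let $\delta$ be a small constant times $\varepsilon$. Take grids in $\mathcal E^A$ and $\mathcal E^B$ with covering radius $\delta^2\sqrt{p_0}/2$. A *slice* is a nonempty set consisting of the policies in $\mathcal K_\delta$ that project to a given grid point. Each player has at most $C\delta^{-C}$ slices.

By Lemma 1, every admissible policy can be moved into a slice at a cost of $C\delta$ to its owner, against every opposing policy of norm at most $r$. Let $\operatorname{val}_\delta(x)$ be the minimum of $\Phi(x,\cdot)$ over $B$'s slices. It is within $C\delta$ of $\operatorname{val}(x)$ on $\mathcal K_\delta$. It is concave on each of $A$'s slices, being a minimum of concave functions. It remains to maximize it on each slice.

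*Step 3 (optimization).* Suppose $Q$ and $\nabla Q$ can be evaluated within $\delta$. Slices have diameter at most $2r$, and gradients of $\Phi$ on them have norm at most $C/\delta$. After $N$ steps, the averaged projected subgradient method has error at most $C/(\delta\sqrt N)+C\delta$. Take $N=\lceil\delta^{-4}\rceil$.

For a given $x$, run this method on each of $B$'s slices and keep the best result $y$. Then $\Phi(x,y)\le\operatorname{val}_\delta(x)+C\delta$. For every $\tilde x$ in the slice of $x$,
$$\operatorname{val}_\delta(\tilde x)\le\Phi(\tilde x,y)\le\operatorname{val}_\delta(x)+C\delta+\nabla_x\Phi(x,y)\cdot(\tilde x-x).$$
We thus have an approximate value and a $C\delta$-supergradient. An outer loop of $N$ steps maximizes $\operatorname{val}_\delta$ on the slice within $C\delta$. Return the best result over all slices, together with its estimated value.

*Step 4 (sample size).* Run all slices in parallel. There are $O(\delta^{-8})$ successive rounds, each requiring evaluations at $C\delta^{-C}$ points. Use fresh pairs in each round, taking one record from each pair.

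By Lemma 3, $Yw_z(T)$ and each coordinate of $Y\nabla w_z(T)$ have bounded variance. Median-of-means estimates all of their means within $\delta/\sqrt K$ from $CK\delta^{-2}\log(K/\delta)$ records per round, with total failure probability at most $1/(2K)$. This gives the stated sample size and running time. ∎

### A.6 Proof of Theorem 3.3

Our outcome functions will ignore $B$'s factors, so $\operatorname{val}(x)=Q(x,0)-\lambda R(x)$. In this section, $D$ counts only $A$'s factors, so $p_0K/2\le D\le K$. Inner products are in $L^2(p)$.

*Step 1 (a trigonometric witness).* Since $\lambda<\lambda_k$, there are $g\in\mathcal G_k$ and $\theta$ with
$$\mathbb Eg(Z+\theta)-\mathbb Eg(Z)>\lambda\theta^2/2.\tag{7}$$
The left side is continuous in $g$ for the Gaussian $L^2$ norm. Shrink $g$ slightly toward $1/2$. Then approximate it in that norm by a real trigonometric polynomial with the same bounds, using Fejér means of its periodic extension from a long interval.

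Trigonometric polynomials are dense, so the linear map sending them to their Hermite coefficients of orders $1,\dots,k-1$ is onto. Using a fixed right inverse of this map, we can restore the moment conditions by a uniformly small correction. We may therefore assume that
$$g(t)=\sum_\omega c_\omega e^{i\omega t}$$
is a finite sum, lies in $\mathcal G_k$, satisfies (7), and takes values in a compact subset of $(0,1)$. Let $\mu=\mathbb Eg(Z)$, and let $4\varepsilon$ be the slack in (7).

*Step 2 (moving to the design).* Let $v$ have an independent uniform entry $v_d=\pm D^{-1/2}$ in the first coordinate of each of $A$'s factors, and zeros elsewhere. Let $\xi_d$ be the first coordinate of $\phi_d(T_d)$. Define the real function
$$\tilde f_v=\sum_\omega c_\omega e^{-\omega^2/2}\prod_d(1+i\omega v_d\xi_d).$$
Uniformly over profiles, the product equals
$$\exp\Big\{i\omega\sum_dv_d\xi_d+\frac{\omega^2}{2D}\sum_d\xi_d^2+O(D^{-1/2})\Big\}.$$
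So $\tilde f_v$ is bounded. For large $D$, it lies in $[0,1]$ whenever $D^{-1}\sum_d\xi_d^2$ is within a small constant of $1$. Let $f_v$ be $\tilde f_v$ clipped to $[0,1]$. Hoeffding's inequality gives $\|f_v-\tilde f_v\|_2\le Ce^{-cK}$.

For large $D$, the vector $\theta v$ is a policy, $R(\theta v)\to\theta^2/2$, and
$$Q_{\tilde f_v}(\theta v)=\sum_\omega c_\omega e^{-\omega^2/2}(1+i\omega\theta/D)^D\to\mathbb Eg(Z+\theta).$$
Hence every $f_v$ has $V\ge\mu+3\varepsilon$ for large $K$.

*Step 3 (correlations).* Put
$$a_j=\sum_\omega c_\omega e^{-\omega^2/2}(i\omega)^j=\mathbb E[g(Z)\mathrm{He}_j(Z)].$$
Then $a_0=\mu$, $a_j=0$ for $1\le j<k$, and $|a_j|\le C^{j+1}$. Expanding the products gives
$$\langle\tilde f_v-\mu,\tilde f_{v'}-\mu\rangle=\sum_{j\ge k}a_j^2e_j,$$
where $e_j$ is the coefficient of $\zeta^j$ in $\prod_d(1+\zeta v_dv'_d)$.

This product has modulus at most $\exp\{|\zeta||v\cdot v'|+|\zeta|^2/(2D)\}$. Put $\rho=|v\cdot v'|+D^{-1/2}$. Cauchy's estimate on the circle $|\zeta|=1/\rho$ gives $|e_j|\le e^{3/2}\rho^j$. Hence
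$$\Delta(v,v'):=|\langle f_v-\mu,f_{v'}-\mu\rangle|\le C\rho^k.$$
For small $\rho$, this follows by summing the geometric series and absorbing the clipping error. For the remaining $\rho$, it follows from $\Delta\le1$. For independent $v,v'$, Khintchine's inequality now gives
$$(\mathbb E\Delta^j)^{1/j}\le C_1(j/K)^{k/2}\qquad\text{for all integers }j\ge1.\tag{8}$$

*Step 4 (a fixed function detects few directions).* If $\|h\|_2\le1$ and $t>0$, we claim that
$$\Pr_v\big(|\langle h,f_v-\mu\rangle|\ge t\big)\le e\cdot\exp(-cKt^{4/k}).\tag{9}$$
Call this event $\Omega$, and suppose it has probability $\beta>0$. Average $\pm(f_v-\mu)$ over $\Omega$, choosing each sign to make the inner product with $h$ positive. The average has norm at least $t$. Hölder's inequality and (8) give
$$t^2\le\mathbb E[\Delta\mid v,v'\in\Omega]\le\beta^{-2/j}C_1(j/K)^{k/2}.$$
Take $j=\lfloor K\{t^2/(e^2C_1)\}^{2/k}\rfloor$. Then $\beta\le e^{-j}$, which also holds trivially if $j=0$. This proves (9).

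A fixed policy $x$ can be $\varepsilon$-optimal for $f_v$ only if it is admissible and $\langle w_x,f_v-\mu\rangle\ge2\varepsilon$. By (1) and (9),
$$\Pr_v(x\text{ is }\varepsilon\text{-optimal})\le Ce^{-cK}.\tag{10}$$

*Proof of (a).* Let $\bar q_v$ and $\bar q_0$ be the means of a query under $f_v$ and under $f\equiv\mu$. The oracle answers $\bar q_0$ when that is valid, and $\bar q_v$ otherwise. With $h=q(\cdot,1)-q(\cdot,0)$, we have
$$\bar q_v-\bar q_0=\langle h,f_v-\mu\rangle.$$
If $\bar q_0$ is not valid, then
$$\mu(1-\mu)\|h\|_2^2\le\operatorname{Var}_\mu q\le\bar q_0(1-\bar q_0)\le\bar q_v(1-\bar q_v)+|\bar q_v-\bar q_0|\le2n|\bar q_v-\bar q_0|^2.$$
By (9), this has probability at most $C\exp(-cK/n^{2/k})$.

Fix the algorithm's randomness and run it with the answers $\bar q_0$. Its queries and output do not depend on $v$. A union bound over these queries, together with (10), proves (a).

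*Proof of (b).* The likelihood ratio of one record is $1+s_v$, where
$$s_v(T,Y)=\frac{(f_v(T)-\mu)(Y-\mu)}{\mu(1-\mu)}.$$
We have $\mathbb E_\mu s_v=0$ and $|\mathbb E_\mu s_vs_{v'}|=\Delta(v,v')/\{\mu(1-\mu)\}$.

The likelihood ratio of the mixture is a sum of orthogonal terms $\mathbb E_v\prod_{i\in S}s_v(T_i,Y_i)$, indexed by sets $S$ of records. Those with $|S|>\ell$ are orthogonal to $F$. By (8), those with $1\le|S|\le\ell$ have total squared norm at most $\sum_{j=1}^\ell\Gamma^j\le2\Gamma$. Cauchy–Schwarz proves (b).

*Proof of (c).* Fix all of the procedure's randomness, including that used to draw profiles. Its output is then a function of $n$ binary outcomes, so it takes at most $2^n$ values. Apply (10) to each. ∎

### A.7 Proof of Proposition 3.1

Let $\psi_j$ be the orthonormal Hermite functions in $L^2(dx)$. The normal density is a multiple of $\psi_0$. The span $\mathcal H_k$ of $\psi_0,\dots,\psi_{k-1}$ consists of that density times the polynomials of degree below $k$.

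We use the following classical facts. First, $|\psi_j|\le1$ and $\int x^2\psi_j^2=j+1/2$. Second, for $\theta,t>0$ and $\nu=\theta^2/2$, the generating function and Mehler's formula give
$$\psi_0(x-\theta)=\sum_j\sqrt{\frac{e^{-\nu}\nu^j}{j!}}\,\psi_j(x),\qquad\sum_je^{-2tj}\psi_j(x)^2=\frac{e^{-x^2\tanh t}}{\sqrt{\pi(1-e^{-4t})}}.$$
By reflection, it suffices to consider $\theta>0$. Fix $a\in(0,1)$.

*Upper bound.* Let $g\in\mathcal G_k$. If $\nu\ge(1-a)k$, the ratio defining $\lambda_k$ is at most $1/\{(1-a)k\}$.

For smaller $\nu$, note that $g-\mathbb Eg(Z)$ is bounded by $1$ and integrates to zero against $\mathcal H_k$. Cauchy–Schwarz with weight $1+x^2$ gives $\|\psi_j\|_1^2\le\pi(j+3/2)$. Therefore
$$\frac{\mathbb Eg(Z+\theta)-\mathbb Eg(Z)}{\nu}\le C\sum_{j\ge k}\sqrt{\frac{(j+2)e^{-\nu}\nu^{j-2}}{j!}}.$$
For large $k$, each term increases in $\nu$ on $(0,(1-a)k]$. At the right endpoint, the Poisson probabilities with $j\ge k$ are at most $e^{-c_aj}$ for some $c_a>0$. The sum is thus exponentially small in $k$. Hence $\limsup k\lambda_k\le1/(1-a)$.

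*Lower bound.* Put $b=\sqrt{2(1+a)k}$, and choose $t>0$ with $(1+a)\tanh t>t$. Mehler's formula gives
$$|\psi_j(x)|\le C_t\exp\big(tk-\tfrac12x^2\tanh t\big)\qquad\text{for }j<k.$$
It follows that $\beta_k:=\sum_{j<k}\int_b^\infty|\psi_j|\to0$.

The Hermite coefficients of any $\psi\in\mathcal H_k$ are at most $\|\psi\|_1$ in absolute value. So $|\int_b^\infty\psi|\le\beta_k\|\psi\|_1$. By Hahn–Banach, there is a function $u$ with $|u|\le\beta_k$ and $\int u\psi=\int_b^\infty\psi$ for all $\psi\in\mathcal H_k$. Then
$$g=\frac{\mathbf 1_{[b,\infty)}-u+\beta_k}{1+2\beta_k}\in\mathcal G_k.$$
Take $\theta=b+\log k$. We have $\mathbb Eg(Z)\to0$, $\mathbb Eg(Z+\theta)\to1$ and $\theta^2/(2k)\to1+a$. Hence $\liminf k\lambda_k\ge1/(1+a)$.

Letting $a\to0$ proves $k\lambda_k\to1$. By monotonicity every $\lambda_k$ is positive, so $k(\lambda)\to\infty$ as $\lambda\to0$. The last claim follows from $\lambda_{k(\lambda)+1}\le\lambda<\lambda_{k(\lambda)}$, which holds whenever $k(\lambda)\ge3$. ∎

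## B Further Related Work

**Policy learning and factorial experiments.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound the regret of global empirical optimizers. Our exhaustive method is an argument of the same kind. Recent work on large treatment spaces uses structural assumptions such as sparsity (Kramer et al., 2026) or low tensor rank (Wen et al., 2026). We place no such assumption on the outcome function.

**Index models.** The closest technical work concerns Gaussian index models. The exponent $k/2$, and its comparison with statistical-query and low-degree bounds, come from Damian et al. (2024). Growing a subspace from conditional moments appears in Damian et al. (2025) and Diakonikolas et al. (2025), and our product of unfolded tensors follows the spectral statistic of the former. In those results the relevant order is a property of a low-dimensional target or class of targets. Here the outcome is an arbitrary function on a discrete space, and Lemma 6 shows that the penalty alone fixes the order.

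**Lower-bound methods.** Hidden directions with matched moments were used by Diakonikolas et al. (2017). Bounded functions orthogonal to low-degree polynomials underlie the agnostic lower bounds of Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). Our passage from correlations to query and degree bounds follows Feldman et al. (2017) and Brennan et al. (2021). The lower bound in Proposition 3.1 uses the localization of weighted polynomials studied by Mhaskar and Saff (1985).

**Designs and optimization.** The twin design is a randomized form of the pick-freeze design of Sobol' (1993). Diakonikolas et al. (2024) use queries to estimate second moments of smoothed gradients and thereby reduce dimension. Our matrix $M$ plays the same role. The first step of Lemma 5 is a noisy power method (Hardt and Price, 2014). General constrained min–max optimization is hard even for local solutions (Daskalakis et al., 2021). The regularized conjoint game is tractable because, at fixed $\lambda$ and $p_0$, its nonconvexity is confined to a subspace whose dimension does not grow with $K$.
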